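\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PQ}{\mathcal{N}^{PQ}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\title{The Number of Secure Load-Flow Solutions in DC Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the load-flow solutions that satisfy security constraints in a connected DC network with one slack bus and constant-power buses. A network with $\ell$ loads has at most $2^\ell$ of them. Let $\kappa$ be the largest number of vertex-disjoint generator-to-load paths that avoid the slack bus. If the voltage band is narrow enough in terms of $\kappa$, then the maximum count for a given topology and given signs of the injections is exactly $2^\kappa$. The band must depend on $\kappa$: in every fixed band $1\pm\eps$ with $\eps<1/2$, meshed networks with $\kappa\le5/\eps$ and a fixed number of generators have arbitrarily many secure solutions.
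\end{abstract}

\section{Introduction}
Control of a DC distribution network often presumes that the power injections determine one state within the voltage and current limits. Chen and Wang \cite{CW} ask when this is true. They study existence through a convex program P1, assuming $2v^{\min}>v^{\max}$. They prove uniqueness when a polynomial program P2, which searches the security region for a singular Jacobian, is infeasible. In this paper, we determine how many secure solutions there can be without this Jacobian condition, and hence how much a narrow voltage band can achieve by itself.

For $N$ non-slack buses, B\'ezout's theorem bounds the number of isolated solutions by $2^N$. The corresponding AC bounds \cite{BB,GS,MMN} use the size or topology of the network, but not the voltage limits. Nguyen and Turitsyn \cite{NT} found two high-voltage solutions in a three-bus AC network with reverse flow. For DC networks, there is a unique solution in a ball when the injections are small \cite{TK}. Moreover, every solvable network has a componentwise largest solution, which is the only long-term voltage semi-stable one \cite{Mat,JPS}. These results do not count the other solutions in the band.

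We first lower the exponent $N$ to the number of loads. We then show that, in sufficiently narrow bands, the exact exponent is a connectivity number of the graph. Finally, we show by example that the number of generators, unlike the number of loads, gives no bound in a fixed band.

\section{Problem Formulation}
We use the model of \cite{CW}. The buses $\NN=\{0,\dots,N\}$ form a connected graph. Bus $0$ is the slack bus, with $v_0=1$ per unit, and $\PQ=\NN\setminus\{0\}$. The conductance $g_{nk}=g_{kn}$ is positive on lines and zero otherwise. With $(Lx)_n=\sum_k g_{nk}(x_n-x_k)$, the load-flow equations are
\begin{equation}\label{eq:lf}
v_n(Lv)_n=p_n,\qquad n\in\PQ .
\end{equation}
A solution is \emph{secure} if, at all $PQ$ buses and on all lines,
\begin{equation}\label{eq:sec}
v^{\min}<v_n<v^{\max},\qquad |g_{nk}(v_n-v_k)|<i^{\max}_{nk},
\end{equation}
where $0<v^{\min}<1<v^{\max}$ and $i_{nk}^{\max}>0$. We define
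\begin{itemize}
\item a \emph{generator} as a $PQ$ bus with $p_n>0$, and a \emph{load} as one with $p_n<0$;
\item the \emph{pattern} of a network as its graph together with the signs ($+$, $-$ or $0$) of the $p_n$;
\item $\ell$ as the number of loads;
\item $\kappa$ as the largest number of vertex-disjoint paths that join a generator to a load and avoid bus $0$.
\end{itemize}
Both $\ell$ and $\kappa$ depend only on the pattern, and $\kappa\le\min(\ell,N/2)$. The number $\kappa$ is found by one maximum-flow computation.

Our question is the following. Given a pattern and the bounds in \eqref{eq:sec}, what is the largest number of secure solutions over all conductances and injections with that pattern?

\section{Main Results}
\subsection{Arbitrary Voltage Bands}
Theorem \ref{thm:1} gives an upper bound that needs no security constraint.

\begin{thm}\label{thm:1}
The equations \eqref{eq:lf} have at most $2^\ell$ solutions with positive voltages.
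\end{thm}

Theorem \ref{thm:2} gives a lower bound that holds however tight the constraints are.

\begin{thm}\label{thm:2}
For every pattern and all security bounds, there are conductances and injections with that pattern for which at least $2^\kappa$ solutions are secure.
\end{thm}

When $\kappa=\ell$, these two theorems answer the question for every band.

\begin{rem}
Every secure solution gives a feasible point of P1. Hence, if $2v^{\min}>v^{\max}$, the networks of Theorem \ref{thm:2} meet both hypotheses of \cite[Theorem 1]{CW}. As soon as $\kappa\ge1$, the test P2 cannot be replaced by any condition on the pattern and the security bounds alone. By \cite{JPS}, at most one of the solutions that we count is long-term voltage stable, but \eqref{eq:sec} does not single it out.
\end{rem}

\subsection{Narrow Voltage Bands}
Theorem \ref{thm:3} is our main result. It shows that the lower bound is exact in narrow bands.

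\begin{thm}\label{thm:3}
For every integer $\kappa\ge0$ there is $\eps_\kappa>0$ with the following property. In any network with this value of $\kappa$, whatever its size, \eqref{eq:lf} has at most $2^\kappa$ real solutions with $\max_n|v_n-1|\le\eps_\kappa$.
\end{thm}

We may take $\eps_\kappa$ to be nonincreasing in $\kappa$. Theorems \ref{thm:2} and \ref{thm:3} then give the following.

\begin{cor}
If $1-\eps_\kappa\le v^{\min}<1<v^{\max}\le1+\eps_\kappa$, the largest number of secure solutions for a pattern is exactly $2^\kappa$. If the band lies within $1\pm\eps_{\lfloor N/2\rfloor}$, the largest number over all networks with $N$ $PQ$ buses is exactly $2^{\lfloor N/2\rfloor}$. It is attained on a single feeder along which generators and loads alternate.
\end{cor}

\subsection{Dependence on the Band}
By Theorem \ref{thm:4}, no single band works for all $\kappa$.

\begin{thm}\label{thm:4}
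Let $0<\eps<1/2$, $v^{\min}=1-\eps$ and $v^{\max}=1+\eps$, and fix a current limit common to all lines. There is an integer $m=m(\eps)$ such that, for every $M$, some network with exactly $m$ generators and $\kappa\le5/\eps$ has at least $M$ secure solutions.
\end{thm}

For example, in a $\pm10\%$ band the count is unbounded on networks with $\kappa\le50$. The theorem also gives $\eps_\kappa<5/\kappa$ for $\kappa>10$.

\begin{rem}
Theorem \ref{thm:3} is proved by compactness, and we obtain no numerical lower bound on $\eps_\kappa$. For a prescribed band, our results place the maximum over networks with $N$ $PQ$ buses between $2^{\lfloor N/2\rfloor}$ and $2^N$. The upper value is attained if $v^{\min}<1/2$, by a star with every $p_n/g_{n0}$ slightly above $-1/4$. Our examples are worst cases, and may need conductances of very different sizes.
\end{rem}

\section{Proofs}
We write $\|\cdot\|$ for the maximum norm, $\one$ for the all-one vector, $\mathbb H=\{v\in\mathbb C:\re v>0\}$, and
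\[
\psi(v)=v^{-3}-v^{-1}.
\]
We use two standard facts about holomorphic maps from a domain in $\mathbb C^N$ to $\mathbb C^N$ \cite[Ch.~5]{GH}. A compact zero set is finite. The number of zeros in a bounded subdomain, counted with multiplicity, is unchanged by a homotopy that has no zeros on the boundary. The second fact includes Rouch\'e's theorem.

\subsection{Proof of Theorem \ref{thm:1}}
We prove a more general statement, whose second part is needed for Theorem \ref{thm:3}.

\begin{lem}\label{lem:1}
Let $b_{nk}\ge0$, not necessarily symmetric, and let each $f_n$ be a real odd polynomial in $1/v$, possibly zero. With $v_0=1$, consider
\begin{equation}\label{eq:gen}
\sum_{k\in\NN}b_{nk}(v_n-v_k)=f_n(v_n),\qquad n\in\PQ .
\end{equation}
\begin{enumerate}
\item Suppose that every $n$ has a directed path to $0$ along arcs with $b_{nk}>0$. Then \eqref{eq:gen} has exactly $\prod_n\nu_n$ solutions in $\mathbb H^N$, where $\nu_n$ is the number of roots of $v-1=f_n(v)$ in $\mathbb H$. All counts are with multiplicity.
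\item If $f_n=-\psi$ for all $n$, then, without any path assumption, $\one$ is an isolated complex solution of multiplicity at most $2^N$.
\end{enumerate}
\end{lem}

\begin{proof}
1) Deform $b$ linearly to the star, in which $b_{n0}=1$ and all other coefficients vanish. The path assumption holds throughout, and the count is correct for the star. It suffices to show that the solutions in $\mathbb H^N$ stay in a compact subset of $\mathbb H^N$. Take a sequence of solutions whose coefficients converge to a point $b$ of the homotopy.

Suppose that $\|v\|\to\infty$. Along a subsequence, $v/\|v\|\to\xi$ with $\|\xi\|=1$ and $\xi_0=0$. If $|\xi_n|=1$, then $f_n(v_n)\to0$, so $\sum_kb_{nk}(\xi_n-\xi_k)=0$. Since the unit disc is strictly convex,
\begin{equation}\label{eq:maxp}
|\xi_n|=1\ \text{ and }\ b_{nk}>0\quad\Longrightarrow\quad\xi_k=\xi_n .
\end{equation}
Following a path to $0$ contradicts $\xi_0=0$.

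Hence a subsequence converges to some $v$ with $\re v\ge0$. Suppose that $\re v_n=0$. If $f_n$ is not the zero polynomial, then $v_n\ne0$, because the left side of \eqref{eq:gen} stays bounded. In either case the limit of the right side is purely imaginary. Thus $\sum_kb_{nk}\re v_k=0$, and $\re v_k=0$ whenever $b_{nk}>0$. Following a path to $0$ contradicts $v_0=1$.

2) We show that the solution set in $(\mathbb C\setminus\{0\})^N$ is bounded. Otherwise, define $\xi$ as above, choose $n$ with $|\xi_n|=1$, and let $C=\{k:\xi_k=\xi_n\}$. Then $0\notin C$, and no arc leaves $C$, by \eqref{eq:maxp}. Let $k\in C$ minimize $\re(\xi_nv_k)$. Then
\[
\re\Big(\xi_n\sum_lb_{kl}(v_k-v_l)\Big)\le0,\qquad\text{whereas}\qquad -\|v\|\,\xi_n\psi(v_k)\to1 .
\]
This contradicts \eqref{eq:gen}. So the solutions are bounded. By \eqref{eq:gen}, their coordinates are also bounded away from zero. The solution set is therefore compact, and hence finite.

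Now add a small positive number to every $b_{n0}$. By Rouch\'e's theorem, the number of solutions near $\one$ equals the multiplicity in question. By part 1, it is at most $2^N$. Indeed, $v-1=-\psi(v)$ reads $(v-1)(v^3-v-1)=0$, and the cubic has one positive root and two roots with negative real part.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Apply part 1 with $b_{nk}=g_{nk}$ and $f_n(v)=p_n/v$. The equation $v-1=p_n/v$ has two roots in $\mathbb H$ if $p_n<0$, and one if $p_n\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}
\begin{proof}
Call a solution \emph{regular} if its Jacobian is nonsingular.

First, consider one path with a generator and a load at its ends, zero injections elsewhere, and total resistance $1$. It is fed from a voltage source of value $1$ through a line of conductance $g$, attached at any of its buses. Let $s$ be the voltage of that bus, and let $r_+,r_-\ge0$ be the resistances from it to the generator and to the load. For small $c>0$, choose the end injections $p_\pm=\pm c(1\pm r_\pm c)$.

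The currents $i_\pm(s)$ that arrive from the two ends solve $(s+r_\pm i_\pm)i_\pm=p_\pm$. We take the branches with $i_\pm(1)=\pm c$. Differentiation gives
\[
i_\pm'=-\frac{i_\pm}{s+2r_\pm i_\pm},\qquad i_\pm''=\frac{2p_\pm}{(s+2r_\pm i_\pm)^3}.
\]
Put $I=i_++i_-$ and $\chi(x)=(1+x)/(1+2x)^3$, which is strictly decreasing near $0$. Since $r_++r_-=1$, we have $I(1)=0$ and
\[
I'(1)=\frac{c}{1-2r_-c}-\frac{c}{1+2r_+c}>0,\qquad I''(1)=2c\big(\chi(r_+c)-\chi(-r_-c)\big)<0 .
\]
Take $s_1$ slightly above $1$ and set $g=I(s_1)/(s_1-1)>0$. The remaining equation $g(s-1)=I(s)$ has the roots $1$ and $s_1$, both simple by strict concavity. Since $s+2r_\pm i_\pm>0$, they give two regular solutions. Their voltages are as close to $1$ as we wish.

Next, partition $\PQ$ into \emph{pieces}: $\kappa$ disjoint generator-to-load paths, and single buses. Order the pieces so that each has a feeding line from bus $0$ or from an earlier piece. For now, keep only the path lines, the feeding lines, and the injections at the path ends. We claim that, for every $\eps>0$, the network formed by any initial segment of the pieces has parameters that give $2^j$ regular solutions with $\|v-\one\|<\eps$. Here $j$ is the number of paths in the segment.

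We use induction. The empty segment is trivial, and a single bus copies the voltage that feeds it. If the last piece is a path, choose its parameters as above. By the implicit function theorem, there is $\eps'\in(0,\eps)$ such that its two regular solutions persist, within $1\pm\eps$, for all feeding voltages within $1\pm\eps'$. Apply the induction hypothesis to the earlier pieces with $\eps'$.

Now multiply the conductances and injections of the last piece, including its feeding line, by $\lambda$, and divide its equations by $\lambda$. At $\lambda=0$ the system is block triangular and has $2^j$ regular solutions in the band. They persist for small $\lambda>0$, which proves the claim.

Finally, give the omitted lines small positive conductances, and give the other buses small injections of the prescribed signs. The $2^\kappa$ regular solutions persist. Multiplying all conductances and injections by a small common factor leaves the voltages unchanged and enforces the current limits.
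\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}
We eliminate all but at most $\kappa$ buses, and show that the reduced equations converge to those of Lemma \ref{lem:1}, part 2. The elimination is a nonlinear version of Kron reduction \cite{DB}. It uses squared voltages, as in the branch-flow model \cite{BW}. The contraction in Step 3 is modelled on the BMO argument for quadratic backward stochastic equations \cite{Tev}.

Products and absolute values of vectors are taken entrywise, and $\langle x,x'\rangle=\sum_{n\in\NN}x_nx_n'$. For $x\in\mathbb C^{\NN}$, put $\Gamma(x)_n=\sum_kg_{nk}|x_n-x_k|^2$. Then
\begin{equation}\label{eq:gamma}
\Gamma(x)=2\re(\bar x\,Lx)-L|x|^2 .
\end{equation}
For $T\subseteq\PQ$, put $T_0=T\cup\{0\}$. Let $Z_Tf$ be the vector that vanishes on $T_0$ and satisfies $LZ_Tf=f$ outside $T_0$. The matrix $Z_T$ is symmetric and entrywise nonnegative. By the maximum principle, each entry of $x-Z_TLx$ is a convex combination of the entries of $x$ on $T_0$. Applying this to $|x|^2$ in \eqref{eq:gamma} gives
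\begin{equation}\label{eq:star}
\|Z_T\Gamma(x)\|\le2\|x\|\,\big\|Z_T|Lx|\big\|+\|x\|^2 .
\end{equation}

\begin{proof}
Suppose that the theorem fails for some $\kappa$. Then there is a sequence of networks with this $\kappa$, and numbers $\eps\to0$, such that each network has more than $2^\kappa$ real solutions with $\|v-\one\|\le\eps$. We call these the \emph{band solutions}. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this sequence. They may depend on $\kappa$, but are uniform in everything else, including $N$. In each network, fix one band solution $v^*$, and put
\[
a=\Gamma(v^*),\qquad\tau(T)=\|Z_Ta\| .
\]

\emph{Step 1: the buses to retain.} By Menger's theorem, some set $S$ of $\kappa$ $PQ$ buses meets every generator-to-load path that avoids bus $0$. Label these buses $1,\dots,\kappa$. On each component of the graph with $S_0$ deleted, $Lv^*=p/v^*$ does not change sign. Since $Z_S$ is block diagonal with respect to these components,
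\[
Z_S|Lv^*|=|Z_SLv^*|\le2\eps .
\]
By \eqref{eq:star} with $x=v^*-\one$, we get $\tau(S)\le5\eps^2$.

Pass to a subsequence along which $\tau(T)$ has a limit in $[0,\infty]$ for every $T\subseteq S$. Choose an inclusion-minimal $T\subseteq S$ with $\tau(T)\to0$, and write $Z=Z_T$ and $\tau=\tau(T)$.

For $j\in T_0$, let $h_j$ equal $1$ at $j$, vanish on the rest of $T_0$, and satisfy $Lh_j=0$ outside $T_0$. Then $h_j\ge0$ and $\sum_jh_j=\one$. For $j\in T$ and $k\in T_0\setminus\{j\}$, define
\[
\tilde g_{jk}=-(Lh_j)_k\ge0,\qquad\tilde g_j=\sum_k\tilde g_{jk}=\langle h_j,Lh_j\rangle>0,\qquad\tilde a_j=\langle h_j,a\rangle .
\]
The vector $x=Z_{T\setminus\{j\}}a$ satisfies $x=Za+x_jh_j$ and $\tilde g_jx_j=\langle h_j,Lx\rangle=\tilde a_j$. Hence $\tau(T\setminus\{j\})\le\tau+\tilde a_j/\tilde g_j$. By the minimality of $T$,
\begin{equation}\label{eq:strong}
\tilde g_j=O(\tilde a_j),\qquad j\in T .
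\end{equation}

\emph{Step 2: a change of variables.} For complex $y$ with $y_0=1$ and $\|y-\one\|<1/2$, define $v$ by
\[
v_n^2=y_n^2+(v_n^*)^2-1,
\]
on the branch $v_n=y_n+O(\eps)$. Every band solution arises from a real $y=\one+O(\eps)$. For an ordered pair $(n,k)$, write $d=y_n-y_k$ and $\delta=v_n^*-v_k^*$. Then $|\delta|\le2\eps$, and
\[
v_n-v_k=Ad+B\delta,\qquad A=\frac{y_n+y_k}{v_n+v_k},\quad B=\frac{v_n^*+v_k^*}{v_n+v_k}.
\]
Applying $2x(x-x')=x^2-x'^2+(x-x')^2$ to $v$, $v^*$ and $y$ gives
\[
2v_n(v_n-v_k)-2v_n^*(v_n^*-v_k^*)=2y_nd-d^2+(Ad+B\delta)^2-\delta^2 .
\]
Therefore $F_n(y):=\big(v_n(Lv)_n-p_n\big)/y_n$ satisfies
\begin{equation}\label{eq:F}
F_n(y)=(Ly)_n+Q_n(y),\qquad Q_n(y)=\sum_kg_{nk}\big(\alpha d^2+\beta d\delta+\gamma\delta^2\big),
\end{equation}
where $\alpha=(A^2-1)/(2y_n)$, $\beta=AB/y_n$ and $\gamma=(B^2-1)/(2y_n)$. These coefficients are holomorphic in $(y_n,y_k)$. Since $A=1+O(\eps)$ and $B=1/y_n+O(\eps+|d|)$,
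\begin{equation}\label{eq:coef}
\alpha=O(\eps),\qquad\beta=O(1),\qquad\gamma=\tfrac12\psi(y_n)+O(\eps+|d|).
\end{equation}
By Cauchy's estimates, on $\|y-\one\|\le1/4$ their first derivatives are $O(\eps)$, $O(1)$ and $O(1)$, respectively.

\emph{Step 3: elimination of the other buses.} Let $z\in\mathbb C^T$ satisfy $\|z-\one\|<1/8$. Put $z_0=1$ and $w=\sum_{j\in T_0}z_jh_j$. We seek $y=w+\eta$, where $\eta$ vanishes on $T_0$. The equations $F_n=0$ outside $T_0$ are equivalent to
\begin{equation}\label{eq:fp}
\eta=-ZQ(w+\eta).
\end{equation}
On vectors that vanish on $T_0$, use the norm $\|\eta\|_*=\|Z|L\eta|\|$. We have $\|\eta\|\le\|\eta\|_*$ and $\|Zf\|_*=\|Z|f|\|$. By \eqref{eq:star},
\[
\|Z\Gamma(\eta)\|\le3\|\eta\|_*^2,\qquad\|Z\Gamma(w)\|\le1/64 .
\]
Thus, on the ball $\|\eta\|_*\le1/8$, we have $\|y-\one\|\le1/4$ and $\|Z\Gamma(y)\|=O(1)$.

Let $y,y'$ come from two points of this ball, and put $\zeta=y-y'$ and $G=\Gamma(y)+\Gamma(y')$. Step 2 and the Cauchy--Schwarz inequality give, entrywise,
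\begin{align*}
|Q(y)|&=O\big(\eps G+\sqrt{Ga}+a\big),\\
|Q(y)-Q(y')|&=O\Big(\|\zeta\|\big(\eps G+\sqrt{Ga}+a\big)+\sqrt{\Gamma(\zeta)}\,\big(\eps\sqrt G+\sqrt a\big)\Big).
\end{align*}
Apply $Z$, and use $Z\sqrt{ff'}\le\sqrt{(Zf)(Zf')}$ for $f,f'\ge0$. Both the norm and the Lipschitz constant of the right side of \eqref{eq:fp} are then $O(\eps+\sqrt\tau)=o(1)$. So \eqref{eq:fp} has a unique solution $\eta(z)$ in the ball. It is holomorphic in $z$, as a uniform limit of iterates, and $\|\eta(z)\|=o(1)$.

Every band solution is obtained in this way. Indeed, it satisfies $|Ly|=|Q|=O(\Gamma(y)+a)$ on $\PQ$. Applying \eqref{eq:star} to $y-\one$ gives
\[
\|Z\Gamma(y)\|\le O(\eps)\big(\|Z\Gamma(y)\|+\tau\big)+O(\eps^2).
\]
Hence $\|Z\Gamma(y)\|=o(1)$. Taking $z$ to be the restriction of $y$ to $T$, we get $\|y-w\|_*=\|Z|Ly|\|=o(1)$.

Distinct band solutions therefore give distinct points $z=\one+O(\eps)$, each of which solves $F_j(w+\eta(z))=0$ for all $j\in T$. If $T$ is empty, there is only one band solution, which is a contradiction. We assume from now on that $T$ is nonempty.

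\emph{Step 4: the limit of the reduced equations.} Fix $j\in T$, and let $y=w+\eta(z)$. Since $F$ vanishes outside $T_0$, and $Lh_j$ is supported on $T_0$,
\begin{equation}\label{eq:red}
F_j=\langle h_j,F\rangle=\sum_{k\in T_0\setminus\{j\}}\tilde g_{jk}(z_j-z_k)+\langle h_j,Q\rangle .
\end{equation}
Here the entries at bus $0$ play no role, because $h_j(0)=0$. For a function $f$ on ordered pairs of buses, write
\[
[f]=\sum_{n,k}h_j(n)\,g_{nk}\,f_{nk},
\]
and let $\nabla x$ denote the function $x_n-x_k$. Thus $[\delta^2]=\tilde a_j$. We need three estimates.

First, \eqref{eq:gamma} gives $h_j-h_j^2=Z\Gamma(h_j)$, and the entries of $\Gamma(h_j)$ sum to $2\tilde g_j$. By \eqref{eq:strong},
\begin{equation}\label{eq:e1}
[(1-h_j(n))\delta^2]=\langle\Gamma(h_j),Za\rangle\le2\tau\tilde g_j=o(\tilde a_j).
\end{equation}

Second, let $h=h_i$ with $i\in T_0\setminus\{j\}$, and let $\phi(s)=s^{3/2}$. Then
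\[
\big[\phi(h(k))-\phi(h(n))-\phi'(h(n))\,(h(k)-h(n))\big]
=-\langle Lh_j,\phi(h)\rangle+\langle h_j\phi'(h),Lh\rangle=\tilde g_{ji}.
\]
The last equality holds because $Lh_j$ and $Lh$ are supported on $T_0$, and $\phi'(h(j))=0$. Put $\mu_{nk}=\max(h(n),h(k))\le1$, and omit the pairs with $\mu_{nk}=0$, on which $\nabla h=0$. The Taylor remainder on the left is at least $\frac38\mu^{-1/2}|\nabla h|^2$. Hence
\[
[|\nabla h|^2]\le[\mu^{-1/2}|\nabla h|^2]\le\tfrac83\tilde g_j=O(\tilde a_j).
\]
Also $\mu_{nk}\le1-h_j(n)+|\nabla h|$. By \eqref{eq:e1} and $|\delta|\le2\eps$,
\[
[\mu\delta^2]\le o(\tilde a_j)+2\eps[|\nabla h||\delta|]=o(\tilde a_j).
\]
Two applications of the Cauchy--Schwarz inequality now give
\[
[|\nabla h||\delta|]\le[\mu^{-1/2}|\nabla h|^2]^{1/2}\,[\delta^2]^{1/4}\,[\mu\delta^2]^{1/4}=o(\tilde a_j).
\]
Since $w-z_j\one=\sum_{i\ne j}(z_i-z_j)h_i$ has at most $\kappa$ terms,
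\begin{equation}\label{eq:e2}
[|\nabla w|^2]=O(\tilde a_j),\qquad[|\nabla w||\delta|]=o(\tilde a_j).
\end{equation}

Third, $\langle Lh_j,|\eta|^2\rangle=0$, and $L\eta=-Q$ outside $T_0$. So \eqref{eq:gamma} and \eqref{eq:e2} give
\[
[|\nabla\eta|^2]\le2\|\eta\|\,\langle h_j,|Q|\rangle=o(1)\,\big([|\nabla\eta|^2]+\tilde a_j\big),
\]
and therefore
\begin{equation}\label{eq:e3}
[|\nabla\eta|^2]=o(\tilde a_j).
\end{equation}

By \eqref{eq:e2} and \eqref{eq:e3}, we have $[|d|^2]=O(\tilde a_j)$ and $[|d||\delta|]=o(\tilde a_j)$. Moreover, $|y_n-z_j|\le1-h_j(n)+\|\eta\|$. Inserting these bounds and \eqref{eq:e1} into \eqref{eq:F}--\eqref{eq:coef} yields
\[
\langle h_j,Q\rangle=\tfrac12\tilde a_j\psi(z_j)+o(\tilde a_j),
\]
uniformly in $z$.

By \eqref{eq:strong}, we may pass to a subsequence along which $2\tilde g_{jk}/\tilde a_j\to b_{jk}\in[0,\infty)$. Then \eqref{eq:red} shows that, uniformly on $\|z-\one\|<1/8$,
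\[
\frac{2}{\tilde a_j}F_j(w+\eta(z))\ \longrightarrow\ \sum_{k\in T_0\setminus\{j\}}b_{jk}(z_j-z_k)+\psi(z_j),\qquad j\in T .
\]
By Lemma \ref{lem:1}, part 2, the limit map has an isolated zero at $\one$, of multiplicity at most $2^{|T|}\le2^\kappa$. By Rouch\'e's theorem, the reduced equations eventually have at most $2^\kappa$ solutions in a fixed small ball around $\one$. Step 3 places more than $2^\kappa$ solutions in that ball, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:4}}
We first construct a circle of solutions for a rotation-invariant continuum of generators and loads. We then replace the generators by finitely many, and correct the error exactly by redistributing the loads. Last, we discretize the loads.

\begin{proof}
\emph{Step 1: the network.} Put
\[
\sigma=0.9\eps,\qquad D=\Big\lceil\frac{\pi}{\sqrt2\,\sigma}\Big\rceil-2\ge3,\qquad J=2D+1<\frac{\sqrt2\,\pi}{\sigma}<\frac5\eps .
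\]
We use the Fej\'er--Korovkin kernel
\[
K(\theta)=\Big|\sum_{l=1}^{D+1}\xi_l\ee^{\ii l\theta}\Big|^2=\sum_{|k|\le D}K_k\ee^{\ii k\theta},\qquad\xi_l\propto\sin\frac{l\pi}{D+2},\quad\sum_l\xi_l^2=1 .
\]
It is even and nonnegative, with $K_0=1$ and $K_1=\cos(\pi/(D+2))$. For $2\le k\le D$, we have $0<K_k<K_1$. Indeed, $2K_k=2\sum_l\xi_l\xi_{l+k}$ is a Rayleigh quotient of the adjacency matrix of a union of paths with at most $D$ vertices each, so $K_k\le\cos(\pi/(D+1))$.

The network has $J$ \emph{hubs} with zero injection, labelled by $\theta_j=2\pi j/J$. Each hub is joined to the slack bus with conductance $b/J$. All other buses are \emph{satellites}. Choose $\sigma<\sigma_1<\dots<\sigma_J<\eps$, and put
\[
q_0=\sigma(1+\sigma),\qquad q_r=-\sigma_r(1-\sigma_r),\quad1\le r\le J .
\]
A satellite of type $r$, position $\alpha$ and weight $\omega>0$ has injection $\omega q_r$. It is joined to hub $j$ with conductance $\omega K(\theta_j-\alpha)/J$, the line being omitted if this is zero. These conductances sum to $\omega$. Satellites of type $0$ are generators, and the others are loads. Every generator-to-load path contains a hub, so $\kappa\le J<5/\eps$. We describe the weights of type $r$ by a positive measure $\mu_r$ on the circle, which must eventually have finite support.

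Let the hub voltages be $V(\theta_j)$, where $V$ is a real trigonometric polynomial of degree at most $D$. As $J>2D$, the weighted mean of the hub voltages seen from position $\alpha$ is exactly
\[
s(\alpha)=\frac1{2\pi}\int K(\theta-\alpha)V(\theta)\,d\theta .
\]
The equation of a satellite is solved by the voltage $s+u_r(s)$, where
\[
u_r(s)=\tfrac12\big(\sqrt{s^2+4q_r}-s\big),\qquad u_0(1)=\sigma,\qquad u_r(1)=-\sigma_r\quad(r\ge1).
\]
The hub equations are then
\begin{equation}\label{eq:hub}
b\,(V(\theta)-1)+\sum_{r=0}^J\int K(\theta-\alpha)\big(V(\theta)-s(\alpha)-u_r(s(\alpha))\big)\,d\mu_r(\alpha)=0
\end{equation}
at $\theta=\theta_1,\dots,\theta_J$.

\emph{Step 2: a circle of solutions.} Let $\mu_r$ be uniform with mass $w_r$, where $w_r=\sigma/(J\sigma_r)$ for $r\ge1$, and $w_0$ is near $1$. Put $W=\sum_rw_r$, so that $W<2$ when $w_0=1$. Expand
\[
-\sum_rw_ru_r(1-x)=\sum_{l\ge0}c_lx^l,\qquad c_0=\sigma(1-w_0).
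\]

We claim that $c_l>0$ for all $l\ge1$. For a load, $-u_r(s)$ is a series in $s^{-1},s^{-3},\dots$ with positive coefficients. So the Taylor coefficients of $-u_r(1-x)$ are nondecreasing in $l$, and the one with $l=1$ is $\sigma_r/(1-2\sigma_r)$. The loads thus contribute at least $\sigma/(1-2\sigma)$ to each $c_l$ with $l\ge1$. For the generator,
\[
u_0(s)=\int\frac{d\nu(t)}{s-\ii t},\qquad d\nu(t)=\frac1{2\pi}\sqrt{4q_0-t^2}\,dt\quad\text{on }|t|\le2\sqrt{q_0}.
\]
For $l\ge1$, the $l$-th Taylor coefficient of $u_0(1-x)$ therefore has modulus at most $\int(1+t^2)^{-1}d\nu=\sigma$. Hence $c_l\ge\sigma/(1-2\sigma)-w_0\sigma>0$, as claimed. Since $u_0'(1)=-\sigma/(1+2\sigma)$, we also have $c_1\ge4\sigma^2/(1-4\sigma^2)$ when $w_0=1$.

We look for a solution of the form
\[
s=1-X,\qquad X(\alpha)=2\sum_{k=1}^DX_k\cos k\alpha,\qquad V(\theta)=1-2\sum_{k=1}^D\frac{X_k}{K_k}\cos k\theta .
\]
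Put $X_0=0$, and let $(\cdot)_k$ denote the coefficient of $\ee^{\ii k\alpha}$. Then \eqref{eq:hub} holds for all $\theta$ if
\begin{equation}\label{eq:modes}
\lambda_kX_k=\Big(c_0+\sum_{l\ge2}c_lX^l\Big)_k,\qquad\lambda_k=\frac{b+W}{K_k^2}-W-c_1,\qquad0\le k\le D .
\end{equation}
At $w_0=1$, the number $\lambda_1$ vanishes for $b^*=c_1K_1^2-W(1-K_1^2)$. The choice of $D$ gives $1-K_1^2<2\sigma^2$. Hence $c_1K_1^2>4\sigma^2>W(1-K_1^2)$, so $b^*>0$. At this point $\lambda_k>0$ for $2\le k\le D$.

Set $X_1=t$. For $(t,w_0,b)$ near $(0,1,b^*)$, solve the equations $k=2,\dots,D$ by iteration from zero. This is a contraction, and gives analytic solutions $X_k=O(t^2)$. They are nonnegative for $t\ge0$, because $c_l>0$ and $\lambda_k>0$. The equation $k=0$, and the equation $k=1$ divided by $t$, become
\[
\sigma(1-w_0)+O(t^2)=0,\qquad\lambda_1+O(t)=0 .
\]
Their Jacobian with respect to $(w_0,b)$ is triangular and nonsingular at $t=0$. So they have a solution for all small $t>0$.

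Fix such a $t$, small enough that $b,w_0>0$, that $s>2\sqrt{|q_r|}$ for all $r\ge1$, and that all values of $V$ and of $s+u_r(s)$ lie in $(1-\eps,1+\eps)$. By rotation invariance, every shift $V(\cdot+\varphi)$ also solves \eqref{eq:hub}.

\emph{Step 3: finitely many generators.} For $m>2D$, replace $\mu_0$ by $m$ equal atoms at the multiples of $2\pi/m$, with total mass $w_0$. Replace $\mu_r$, for $r\ge1$, by
\[
\Big(w_r+\sum_{n\in m\mathbb Z\setminus\{0\}}\rho_r(n)\ee^{\ii n\alpha}\Big)\frac{d\alpha}{2\pi},\qquad\rho_r(-n)=\rho_r(n)\in\mathbb R .
\]
Integrals of trigonometric polynomials of degree at most $2D$ do not change. Thus only the terms of \eqref{eq:hub} that contain $u_r$ are affected.

Let $\hat u_r(n)$ be the Fourier coefficients of $u_r(s(\alpha))$, which are real and even in $n$. For $|k|\le D$, the quantity $\sum_r\int\ee^{-\ii k\alpha}u_r(s(\alpha+\varphi))\,d\mu_r$ changes by
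\[
\sum_{n\in m\mathbb Z\setminus\{0\}}\ee^{\ii(k-n)\varphi}\Big(w_0\hat u_0(n-k)+\sum_{r\ge1}\rho_r(n)\hat u_r(n-k)\Big).
\]
By evenness, all shifts of $V$ remain solutions provided that, for each positive multiple $n$ of $m$,
\begin{equation}\label{eq:alias}
\sum_{r=1}^J\rho_r(n)\hat u_r(n-k)=-w_0\hat u_0(n-k),\qquad|k|\le D .
\end{equation}

To solve this $J\times J$ system, continue $s$ to the complex plane as
\[
\tilde s(\zeta)=1-\sum_{k=1}^DX_k(\zeta^k+\zeta^{-k}).
\]
Recall that $X_k\ge0$ and $X_1>0$. So $\tilde s$ has negative derivative on $(1,\infty)$ and tends to $-\infty$. Also, $\re\tilde s(\zeta)\ge\tilde s(|\zeta|)$, with equality only for positive real $\zeta$. Define $R_0,\dots,R_J>1$ by
\[
\tilde s(R_0)=0,\qquad\tilde s(R_r)=2\sqrt{|q_r|}\quad(r\ge1).
\]
The numbers $R_1,\dots,R_J$ are distinct and smaller than $R_0$. Fix $R$ with $\max_{r\ge1}R_r<R<R_0$. Since $u_0$ is holomorphic on $\mathbb H$, we have $\hat u_0(n)=O(R^{-n})$ as $n\to\infty$.

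For $r\ge1$, the function $u_r\circ\tilde s$ is holomorphic at every point of $1\le|\zeta|\le R_r$ except $\zeta=R_r$. Near that point it has the form $f_1+(1-\zeta/R_r)^{1/2}f_2$, with $f_1,f_2$ holomorphic and $f_2(R_r)\ne0$. For such a function, Darboux's theorem \cite[Ch.~VI]{FS} gives
\[
\hat u_r(n)\sim C_rn^{-3/2}R_r^{-n},\qquad C_r\ne0 .
\]
Hence the matrix with entries $\hat u_r(n-k)/\hat u_r(n)$ converges to the matrix with entries $R_r^k$. The latter is a Vandermonde matrix with rescaled columns, and is invertible. For all large $n$, the system \eqref{eq:alias} therefore has a real solution with
\[
\rho_r(n)=O\big(n^{3/2}(R_r/R)^n\big).
\]
Fix $m$ so large that $\sum_{n\in m\mathbb Z\setminus\{0\}}|\rho_r(n)|<w_r$ for all $r\ge1$. The new measures are then positive. All choices so far depend only on $\eps$.

\emph{Step 4: finitely many loads.} Take $M$ shifts that are distinct modulo $2\pi$. Their hub equations involve each $\mu_r$ only through finitely many integrals of continuous functions. By Carath\'eodory's theorem, each $\mu_r$ with $r\ge1$ can be replaced by a positive measure of finite support with the same integrals.

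The result is a finite connected network with exactly $m$ generators and $M$ solutions in the band. These solutions are distinct, because the $J$ hub voltages determine $V(\cdot+\varphi)$, whose first Fourier coefficient is $-t\ee^{\ii\varphi}/K_1$. Multiplying all conductances and injections by a small common factor enforces the current limit.
\end{proof}

\end{document}
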